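# A Short Proof of the Gap Function Theorems for Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the Lagrange and Fenchel-Lagrange mappings of Altangerel and Wanka are gap functions for vector equilibrium problems. As in their work, the data are cone-convex and satisfy a Slater condition, together with local upper boundedness in the Fenchel-Lagrange case. The proof consists of one separation in the product of the perturbation space with the real line, and uses neither stability nor strong duality. The same separation yields their strong duality theorem under its original assumptions. Their Fenchel mapping turns out to be a gap function without any convexity or regularity assumption.

**Key words:** Vector equilibrium problems; Gap functions; Conjugate duality; Weak supremum; Separation

## 1 Introduction

Tanino [13] based a conjugate duality theory for vector optimization on the weak supremum of a set, and Song [11], [12] carried it over to set-valued problems (see also [3, Chapter 7]). In [1] the resulting Fenchel dual was applied to vector equilibrium problems. Altangerel and Wanka [2] added the Lagrange and Fenchel-Lagrange duals. For convex data satisfying regularity conditions they proved strong duality [2, Theorem 3.2] and showed that each dual generates a gap function [2, Theorems 4.1–4.3]. Their argument establishes convexity and boundedness of a set-valued value mapping, deduces its subdifferentiability from Song's results, and passes from there through strong duality to the gap functions.

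The closest later work is that of Dinh and Long, in locally convex spaces. In [7, Theorem 3.1] they separate a point from the projected epigraph of a perturbation function, in the product of the objective space and the perturbation space. This gives a pair of functionals from which an operator has still to be built. In [6] they pass from Lagrange to Fenchel-Lagrange duality by a further splitting lemma. Both papers also treat questions not considered here.

We restrict attention to a single line of the objective space before separating. The separating hyperplane is then the graph of the required multiplier. No functional on the objective space occurs, so there is no dual cone and no positivity to verify. Value mappings, subdifferentials and calculus rules for weak suprema also disappear from the proof of the gap function theorems. The only result we quote without proof is the separation theorem for convex sets.

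The ingredients are classical. Scalarization along a line is due to Pascoletti and Serafini [9] and to Gerth and Weidner [8]. Multipliers of rank one are familiar from vector Lagrange duality (cf. [4]) and are used with a fixed direction in [5]. The separation argument is the one of scalar perturbation theory (cf. [10], [14]). Our contribution is the short route obtained by combining them, and the observation that in some cases the zero multiplier already suffices.

Section 2 contains the separation argument and a general duality theorem. In Section 3 we specialize to the three dual problems of [2], and Section 4 treats the gap functions. The main result, Theorem 4.2, depends only on Propositions 2.1, 3.1 and 4.1.

## 2 Mathematical preliminaries

All spaces are real topological vector spaces, not necessarily locally convex, and all cones contain the origin. The space $Y$ is ordered by a convex cone $C\neq Y$ with nonempty interior, which need not be closed or pointed. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Since $C+\operatorname{int}C\subseteq\operatorname{int}C$, a chain of inequalities is strict as soon as one of its links is.

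Fix $e\in\operatorname{int}C$. For every $y\in Y$,

$$\{t\in\mathbb R\mid y<te\}\ \text{ is nonempty, open and closed upwards.}\tag{2.1}$$

Indeed, $e-y/t\in\operatorname{int}C$ for large $t$, the set $\operatorname{int}C$ is open, and $e\in C$.

Let $\overline Y=Y\cup\{\pm\infty\}$, where $-\infty<y<+\infty$ and $\pm\infty+y=\pm\infty$ for $y\in Y$. For $Z\subseteq\overline Y$ put

$$A(Z)=\{y\in\overline Y\mid z<y\text{ for some }z\in Z\},\qquad B(Z)=\{y\in\overline Y\mid y<z\text{ for some }z\in Z\}.$$

**Definition 2.1** (cf. [13]). *The weak infimum, weak supremum and weak maximum of $Z\subseteq\overline Y$ are*

$$\begin{aligned}
\operatorname{WInf}Z&=\{p\in\overline Y\setminus A(Z)\mid A(\{p\})\subseteq A(Z)\},\\
\operatorname{WSup}Z&=\{p\in\overline Y\setminus B(Z)\mid B(\{p\})\subseteq B(Z)\},\\
\operatorname{WMax}Z&=Z\setminus B(Z)=Z\cap\operatorname{WSup}Z.
\end{aligned}$$

Thus $\operatorname{WSup}(-Z)=-\operatorname{WInf}Z$, and $\operatorname{WInf}Z$ depends only on $A(Z)$. In particular, the value $+\infty$ may be omitted when forming a weak infimum.

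For $h:X\to Y\cup\{+\infty\}$ let $\operatorname{dom}h$ be the set where $h$ is finite. We call $h$ *$C$-convex* if $\{(x,y)\in X\times Y\mid h(x)\le y\}$ is convex. We call it *bounded above near $x_0$* if $h\le b$ on a neighborhood of $x_0$ for some $b\in Y$. This is the weak $C$-upper boundedness of [2]. The continuous linear operators from $V$ to $Y$ form the space $\mathcal L(V,Y)$, and $\langle\Lambda,v\rangle$ is the value of $\Lambda$ at $v$.

To a perturbation function $\Phi:X\times V\to Y\cup\{+\infty\}$ and an operator $\Lambda\in\mathcal L(V,Y)$ we attach the sets

$$Z=\{\Phi(x,0)\mid (x,0)\in\operatorname{dom}\Phi\},\qquad Z_\Lambda=\{\Phi(x,v)-\langle\Lambda,v\rangle\mid (x,v)\in\operatorname{dom}\Phi\}.$$

Taking $v=0$ shows that

$$Z\subseteq Z_\Lambda.\tag{2.2}$$

In Tanino's notation, $\operatorname{WInf}Z_\Lambda=-\Phi^*(0,\Lambda)$. The primal and dual problems are therefore

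$$(P)\quad\operatorname{WInf}Z,\qquad\qquad (D)\quad\operatorname{WSup}W,\ \text{ where }W=\bigcup_{\Lambda\in\mathcal L(V,Y)}\operatorname{WInf}Z_\Lambda .$$

We use the following regularity condition (cf. condition $(C_1)$ in [7]).

$(R)$ There are $b\in Y$ and a neighborhood $N$ of zero in $V$ such that for each $v\in N$ some $x\in X$ satisfies $\Phi(x,v)\le b$.

The separation theorem is needed in this form [14, Theorem 1.1.3]: *if a convex subset of a real topological vector space has an interior point and does not contain the origin, then some nonzero continuous linear functional is nonnegative on it.*

**Proposition 2.1** *Suppose that $\Phi$ is $C$-convex and satisfies $(R)$. For every $p\in Y\setminus A(Z)$ there is $\Lambda\in\mathcal L(V,Y)$ with $p\notin A(Z_\Lambda)$.*

**Proof:** The set

$$S=\{(v,t)\in V\times\mathbb R\mid \Phi(x,v)<p+te\text{ for some }x\in X\}$$

is convex because $\Phi$ is $C$-convex, and it misses $(0,0)$ because $p\notin A(Z)$. By $(R)$ and (2.1) it contains $N\times[t_0,\infty)$ for some $t_0>0$. Hence some nonzero continuous linear functional $(v,t)\mapsto\alpha t-\ell(v)$ is nonnegative on $S$. Having no local minimum, this functional is positive at the interior point $(0,2t_0)$. So we may take $\alpha=1$, and then $\ell(v)\le t$ on $S$.

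Put $\langle\Lambda,v\rangle=\ell(v)e$. If $p\in A(Z_\Lambda)$, then $\Phi(x,v)<p+\ell(v)e$ for some $(x,v)$. By the openness in (2.1), $(v,t)\in S$ for some $t<\ell(v)$, a contradiction. □

The rest of this section is needed only for strong duality. The next fact is known (cf. [13] and [5, Lemmas 2.2 and 2.3]), and we include its proof.

**Proposition 2.2** *Let $H$ be a nonempty subset of $Y$.*

*(i) If $Y\subseteq A(H)$, then $\operatorname{WInf}H=\{-\infty\}$.*

*(ii) Otherwise $\operatorname{WInf}H\subseteq Y$, and for each $q\in Y$ there is $\tau\in\mathbb R$ with*

$$\{t\in\mathbb R\mid q+te\in A(H)\}=(\tau,\infty)\quad\text{and}\quad q+\tau e\in\operatorname{WInf}H.$$

**Proof:** We have $+\infty\in A(H)$, and $-\infty\in\operatorname{WInf}H$ exactly when $Y\subseteq A(H)$. This gives (i) and the first claim of (ii).

In case (ii) choose $y\in Y\setminus A(H)$. By (2.1) the displayed set of numbers is nonempty, open and closed upwards. It omits every $t$ with $q+te<y$, and such $t$ exist by (2.1). So it has the form $(\tau,\infty)$, and $p=q+\tau e\notin A(H)$. Any finite point above $p$ is also above $p+\varepsilon e\in A(H)$ for small $\varepsilon>0$. Hence $p\in\operatorname{WInf}H$. □

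**Theorem 2.1** *For a $C$-convex function $\Phi$ satisfying $(R)$ one has*

$$\operatorname{WInf}Z=\operatorname{WMax}W=\operatorname{WSup}W.$$

**Proof:** By $(R)$ the set $Z$ is nonempty. By (2.2) we have $A(Z)\subseteq A(Z_\Lambda)$, which gives weak duality:

$$W\cap A(Z)=\varnothing.\tag{2.3}$$

If $Y\subseteq A(Z)$, then Proposition 2.2(i), applied to $Z$ and to each $Z_\Lambda$, shows that all three sets equal $\{-\infty\}$. Assume therefore that Proposition 2.2(ii) applies to $Z$.

Let $p\in\operatorname{WInf}Z$ and take $\Lambda$ from Proposition 2.1. Then $p\notin A(Z_\Lambda)$ and $A(\{p\})\subseteq A(Z)\subseteq A(Z_\Lambda)$, so $p\in W$. By (2.3) no point of $W$ is above $p$. Thus

$$\operatorname{WInf}Z\subseteq\operatorname{WMax}W\subseteq\operatorname{WSup}W.$$

Conversely, let $p\in\operatorname{WSup}W$. A point of $Z$ below $p$ would lie in $B(W)$, contrary to (2.3). So $p\notin A(Z)$, and in particular $p\ne+\infty$. Also $p\neq-\infty$, since $W\supseteq\operatorname{WInf}Z$ contains a finite point. Proposition 2.2(ii) now gives $\tau\ge0$ with $p+\tau e\in\operatorname{WInf}Z\subseteq W$. As $p\notin B(W)$, we must have $\tau=0$. Hence $p\in\operatorname{WInf}Z$. □

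## 3 The constrained vector optimization problem

### 3.1 Three dual problems

Consider a set $M\subseteq X$, a convex cone $D\subseteq U$, and functions $h:X\to Y\cup\{+\infty\}$ and $g:X\to U\cup\{+\infty\}$. Put

$$\Gamma=\{(x,u)\in (M\cap\operatorname{dom}g)\times U\mid u\in g(x)+D\},\qquad G=\{x\mid (x,0)\in\Gamma\}.$$

Thus $G=\{x\in M\mid g(x)\in-D\}$. For the problem

$$(P_c)\qquad\operatorname{WInf}\{h(x)\mid x\in G\}$$

the perturbation functions of [2] are

$$\begin{aligned}
\Phi_F(x,v)&=h(x+v)&&\text{if }x\in G,\\
\Phi_L(x,u)&=h(x)&&\text{if }(x,u)\in\Gamma,\\
\Phi_{FL}(x,v,u)&=h(x+v)&&\text{if }(x,u)\in\Gamma,
\end{aligned}$$

with the value $+\infty$ elsewhere. Their perturbation spaces are $X$, $U$ and $X\times U$, and in all three cases $Z=h(G\cap\operatorname{dom}h)$.

Let $T\in\mathcal L(X,Y)$ and $\Lambda\in\mathcal L(U,Y)$. After the substitutions $w=x+v$ and $u=g(x)+d$, the sets $Z_\Lambda$ of Section 2 become

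$$\begin{aligned}
Z^F_T&=\{h(w)-\langle T,w-x\rangle\mid w\in X,\ x\in G\},\\
Z^L_\Lambda&=\{h(x)-\langle\Lambda,g(x)+d\rangle\mid x\in M,\ d\in D\},\\
Z^{FL}_{T,\Lambda}&=\{h(w)-\langle T,w-x\rangle-\langle\Lambda,g(x)+d\rangle\mid w\in X,\ x\in M,\ d\in D\}.
\end{aligned}\tag{3.1}$$

Here and below, arguments giving an infinite term are left out. The corresponding problems $(D)$ are the Fenchel, Lagrange and Fenchel-Lagrange duals $(D_F)$, $(D_L)$ and $(D_{FL})$.

**Remark 3.1** In [2] the objective of $(D_F)$ is written as $\operatorname{WInf}(-h^*(T)+T(G))$, where $-h^*(T)=\operatorname{WInf}H$ and $H=\{h(w)-\langle T,w\rangle\mid w\in\operatorname{dom}h\}$. For nonempty $G$ and $H$ this equals $\operatorname{WInf}Z^F_T$.

To see this, note first that $A(\operatorname{WInf}H)=A(H)$. This is clear in case (i) of Proposition 2.2. In case (ii) the inclusion "$\subseteq$" holds by definition, both sets contain $+\infty$, and a finite $q\in A(H)$ has $\tau<0$, so that $q>q+\tau e\in\operatorname{WInf}H$. Adding $T(G)$ gives

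$$A(\operatorname{WInf}H+T(G))=A(H+T(G))=A(Z^F_T),$$

and therefore the weak infima agree.

### 3.2 Regularity and strong duality

The regularity conditions of [2] are the following.

- $(R_F)$ The function $h$ is bounded above near some $x_0\in G$.
- $(R_L)$ Some $x_0\in M\cap\operatorname{dom}h$ satisfies $0\in\operatorname{int}(g(x_0)+D)$.
- $(R_{FL})$ Condition $(R_L)$ holds at a point $x_0$ near which $h$ is bounded above.

**Proposition 3.1** *Suppose that $M$ is convex, $h$ is $C$-convex and $g$ is $D$-convex. For $i\in\{F,L,FL\}$ the function $\Phi_i$ is $C$-convex, and it satisfies $(R)$ whenever $(R_i)$ holds.*

**Proof:** The sets $\Gamma$ and $G$ are convex. Each $\Phi_i$ is the composition of $h$ with a linear map, restricted to a convex set, and so is $C$-convex.

To check $(R)$, take $x=x_0$. In case $L$ use $N=g(x_0)+D$ and $b=h(x_0)$. In the other two cases let $h\le b$ on $x_0+N_0$, where $N_0$ is a neighborhood of zero, and use $N=N_0$ and $N=N_0\times(g(x_0)+D)$, respectively. □

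We can now recover [2, Theorem 3.2].

**Theorem 3.1** *Suppose that $M$ is convex, $h$ is $C$-convex and $g$ is $D$-convex. If $i\in\{F,L,FL\}$ and $(R_i)$ holds, then*

$$\operatorname{WInf}(P_c)=\operatorname{WSup}(D_i)=\operatorname{WMax}(D_i).$$

*Under $(R_{FL})$ these equalities hold for all three duals.*

**Proof:** Combine Proposition 3.1 with Theorem 2.1. Condition $(R_{FL})$ implies $(R_L)$, and it implies $(R_F)$ because $0\in g(x_0)+D$ forces $x_0\in G$. □

## 4 Gap functions for vector equilibrium problems

Let $K\subseteq X$ be nonempty, and let $f:K\times X\to Y\cup\{+\infty\}$ be finite on $K\times K$, with $f(x,x)=0$ for $x\in K$. A point $x\in K$ solves the vector equilibrium problem if

$$(VEP)\qquad f(x,y)\not<0\quad\text{for all }y\in K,$$

that is, if $0\notin A(f(x,K))$.

In [2] the bifunction is introduced on $K\times K$, but two of the gap functions evaluate $f(x,y)$ for all $y\in X$. Our setting covers both the extension of $f$ by $+\infty$ and a bifunction with finite values outside $K$.

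**Definition 4.1** (cf. [2]). *We call $\gamma:K\rightrightarrows Y\cup\{+\infty\}$ a gap function for $(VEP)$ if, for every $x\in K$,*

*(i) $0\in\gamma(x)$ exactly when $x$ solves $(VEP)$;*

*(ii) no $z\in\gamma(x)$ satisfies $z<0$.*

The three mappings studied in [2] are

$$\begin{aligned}
\gamma_F(x)&=\bigcup_{T}\operatorname{WSup}\{\langle T,y-y'\rangle-f(x,y)\mid y,y'\in K\},\\
\gamma_L(x)&=\bigcup_{\Lambda}\operatorname{WSup}\{\langle\Lambda,g(y)+d\rangle-f(x,y)\mid y\in X,\ d\in D\},\\
\gamma_{FL}(x)&=\bigcup_{T,\Lambda}\operatorname{WSup}\{\langle T,y-y'\rangle+\langle\Lambda,g(y')+d\rangle-f(x,y)\mid y,y'\in X,\ d\in D\},
\end{aligned}$$

where $T$ runs through $\mathcal L(X,Y)$ and $\Lambda$ through $\mathcal L(U,Y)$. For the last two it is understood that

$$K=\{y\in X\mid g(y)\in-D\},\tag{4.1}$$

with $g$ and $D$ as in Section 3.

Each of these mappings has the form

$$\gamma(x)=\bigcup_\lambda\operatorname{WSup}(-Z_\lambda(x)),$$

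where $\lambda$ stands for $T$, $\Lambda$ or $(T,\Lambda)$. Here $Z_\lambda(x)$ is the corresponding set in (3.1) for $M=X$, $G=K$ and $h=f(x,\cdot)$, except that for $\gamma_F$ we set $h=+\infty$ outside $K$. By (2.2),

$$0\in f(x,K)\subseteq Z_\lambda(x)\quad\text{for all }x\in K\text{ and all }\lambda.\tag{4.2}$$

**Proposition 4.1** *Let $\gamma$ be one of $\gamma_F$, $\gamma_L$, $\gamma_{FL}$. If for every solution $x$ of $(VEP)$ there is $\lambda$ with $0\notin A(Z_\lambda(x))$, then $\gamma$ is a gap function.*

**Proof:** By (4.2) the set $-Z_\lambda(x)$ contains $0$. Hence none of its weak supremal points is below $0$, which gives (ii) and excludes the value $-\infty$. For the same reason, $0$ is one of its weak supremal points exactly when $0\notin A(Z_\lambda(x))$. If this holds for some $\lambda$, then $x$ is a solution by (4.2). The converse is the hypothesis. □

The first consequence contains [2, Theorem 4.1] and removes its assumptions.

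**Theorem 4.1** *The mapping $\gamma_F$ is always a gap function for $(VEP)$. If $K$ is given by (4.1) and $f(x,y)=+\infty$ for all $x\in K$ and $y\notin K$, then the same is true of $\gamma_L$ and $\gamma_{FL}$.*

**Proof:** In these cases $Z_0(x)=f(x,K)$, so Proposition 4.1 applies with $\lambda=0$. □

We come to the main result, which contains [2, Theorems 4.2 and 4.3].

**Theorem 4.2** *Let $K$ be given by (4.1) with a $D$-convex function $g$, and let $0\in\operatorname{int}(g(y_0)+D)$ for some $y_0\in K$. Suppose that $f(x,\cdot):X\to Y\cup\{+\infty\}$ is $C$-convex for every solution $x$ of $(VEP)$.*

*(i) The mapping $\gamma_L$ is a gap function for $(VEP)$.*

*(ii) So is $\gamma_{FL}$, provided that $f(x,\cdot)$ is bounded above near $y_0$ for every solution $x$.*

**Proof:** Let $x$ be a solution, and take $M=X$ and $h=f(x,\cdot)$. Then $Z=f(x,K)$ and $0\notin A(Z)$. Since $h(y_0)$ is finite, $(R_L)$ holds at $y_0$, and in case (ii) so does $(R_{FL})$. By Proposition 3.1 we may apply Proposition 2.1 with $p=0$ to $\Phi_L$ and $\Phi_{FL}$, respectively. This gives $\lambda$ with $0\notin A(Z_\lambda(x))$, and Proposition 4.1 finishes the proof. □

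**Remark 4.1** Take $X=Y=U=\mathbb R$, $C=D=\mathbb R_+$ and $g(y)=-y$, so that $K=\mathbb R_+$.

(a) For $f(x,y)=y-x$ and the solution $x=0$, only $\Lambda=-1$ contributes the value $0$ to $\gamma_L(0)$. So the zero multiplier does not suffice in Theorem 4.2.

(b) For $f(x,y)=-(\min\{y,0\})^2$ every point of $K$ is a solution, while $\gamma_L$ and $\gamma_{FL}$ are identically $\{+\infty\}$. So when $f(x,\cdot)$ has finite values outside $K$, convexity on $K$ alone is not enough, and the convexity assumption in [2, Theorems 4.2 and 4.3] has to be read as in Theorem 4.2.
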